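\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{fulltheorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bspsi}{\boldsymbol{\psi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}

\title{A Primal Proof of Consistency for\\ Confounding Robust Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a policy from confounded bandit data by maximizing an estimated lower bound of its value.
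Ishikawa, He and Kanamori proved that their convex estimator of this bound gives consistent learning over any Vapnik--Chervonenkis policy class.
Their proof controls the solutions of a dual problem uniformly over the policies.
In this paper, we give a short proof that uses neither duality nor covering number estimates.
An explicit correction makes any feasible population weight feasible for the sample, and a conditional expectation makes the optimal sample weights feasible for the population.
These two steps give consistency for one policy, and a Lipschitz bound extends it to the class.
The proof also removes the uniqueness, separation and boundedness assumptions on the dual solutions, and it gives uniform convergence in mean.
\end{abstract}

\section{Introduction}

In an offline contextual bandit, a decision rule is chosen from logged contexts, actions and rewards.
If an unrecorded variable affected both the actions and the rewards, the logs do not identify the value of the rule.
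Sensitivity analysis then limits the strength of the confounding, for example through the marginal sensitivity model of \citet{tan2006}, and reports the worst value compatible with that limit.

\citet{kallus2021} showed how to learn a policy by optimizing such a bound, and \citet{dorn2023} showed how to make the bound sharp.
\citet{ihk2026}, hereafter IHK, joined the two developments in one convex program, based on kernel conditional moment constraints (KCMC).
Their main guarantee is the consistency of policy learning over a Vapnik--Chervonenkis (VC) class: the maximum of the estimated bound converges in probability to the maximum of the population bound.
This theorem, stated in full in their Appendix C.9, is our subject.

\subsection{Motivation}

The estimator is a minimum over a random set of weights.
Because this set is defined by equality constraints, a weight that is feasible for the population is usually infeasible for the sample.
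IHK deal with this by strong duality.
They bound the subgradients of the dual loss, cover the loss class near the optimal multipliers by a product of three nets, and apply an entropy-based uniform law of large numbers.
They then use convexity and a separation assumption to prove that the estimated multipliers converge uniformly over the policies, and finally return to the optimal values.

The theorem itself concerns only optimal values, and the feasible sets of the primal problem do not depend on the policy.
This suggests comparing the two feasible sets directly.

\subsection{Contributions}

We carry out this comparison for one policy at a time, using the ordinary law of large numbers and Jensen's inequality.
The policy class then enters only through the $L^1$ distances between importance-weighted rewards, which do not involve the sensitivity model.
We use no lemma of IHK.
Beyond elementary probability, we quote only the classical VC theorem for sets and the existence of measurable minimizers.

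The resulting theorem contains that of IHK.
Of their eight regularity assumptions, we drop the continuity of the dual loss and the three assumptions on its minimizer.
We do not revisit their other results, on specification error, concave policy classes and the asymptotics of the multipliers.

\subsection{Related works}

The closest work is IHK, whose proof is the only one of this theorem that we know of.
\citet{hess2025} and \citet{jin2025} give learning guarantees for sharp bounds in the marginal sensitivity model, but for different estimators, built from closed forms and fitted nuisance functions.
\citet{lam2024} prove consistency for sampled weighting programs with moment and shape constraints.
They use duality, a Slater condition and a Glivenko--Cantelli assumption on the weights, whereas our weights have no shape restriction.

The individual ideas in our proof come from other fields.
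The correction of the weights is a form of linear calibration from survey sampling \citep{deville1992}, with a bounded instrument in the sense of \citet{estevao2000}.
The averaging step is the usual comparison between a hindsight optimum and the expected instance in online allocation \citep[see, e.g.,][]{devanur2019}, and is related to the bias of sample average approximation \citep{mak1999}.
Passing from pointwise to uniform convergence through a net is standard, and is used for robust objectives by \citet{duchi2021}.
Integration over level sets is also a known device \citep[e.g.,][]{baraud2016}.
Our contribution is to show that together they replace the whole dual analysis.

\subsection{Organization of the paper}

Section~\ref{sec:setting} defines the estimator, Section~\ref{sec:theory} states the results and explains the argument, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:notations} lists the notation, and Appendix~\ref{app:proofs} contains the regularity condition and the complete proofs.

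\section{Problem Settings}\label{sec:setting}

In this section, we recall the model and the estimator of IHK.

\subsection{Confounded offline contextual bandits}

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(Y,T,X)$, consisting of a reward, an action and a context.
The observational probability $p_{\mathrm{obs}}(t|x)>0$ is known.
For a policy class $\{\pi_\beta:\beta\in\cB\}$ and $z=(y,t,x)$, let
\[
r_\beta(z):=\frac{\pi_\beta(t|x)}{p_{\mathrm{obs}}(t|x)}\,y .
\]
The value of $\pi_\beta$ is $\EE[w(Z)r_\beta(Z)]$ for an unknown weight $w\ge0$, which equals $1$ when there is no confounding.
The class is called VC if, for some $k$, its subgraphs $\{(t,x,v):v<\pi_\beta(t|x)\}$ shatter no set of $k+1$ points.

We write $\En$ for the average over $i=1,\dots,n$ and omit arguments when they are clear.
For example, $\En[wr_\beta]=\frac1n\sum_i w_ir_\beta(Z_i)$ for $w\in\RR^n$.

\subsection{Uncertainty sets and the KCMC estimator}

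Let $f_z=f_{t,x}:\RR\to(-\infty,\infty]$ be closed and convex, with $f_z(1)=0$ and $f_z(u)=\infty$ for $u<0$.
Fix a confounding level $\gamma\ge0$ and basis functions $\bspsi(t,x)\in\RR^D$.
The population and empirical uncertainty sets are
\begin{align*}
\cW&:=\bigl\{w(\cdot)\text{ measurable}:\ \EE[f_Z(w)]\le\gamma,\ \ \EE[(w-1)\bspsi]=0\bigr\},\\
\hat\cW&:=\bigl\{w\in\RR^n:\ \En[f_Z(w)]\le\gamma,\ \ \En[(w-1)\bspsi]=0\bigr\}.
\end{align*}
Both contain the constant weight $1$.\footnote{Taking the empirical weights to be functions of $z$ gives the same estimator, since averaging over tied observations preserves feasibility and the objective.}
The KCMC lower bound and its estimator are
\[
V(\beta):=\inf_{w\in\cW}\EE[wr_\beta],\qquad
\hat V(\beta):=\inf_{w\in\hat\cW}\En[wr_\beta].
\]

Uniform laws of large numbers need a measurability convention, which IHK leave implicit.
We take the usual one \citep[Appendix C]{pollard1984}: $\cB$ is a Borel subset of a Polish space, all given functions are jointly measurable in their arguments, and probability spaces are complete.
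Outer expectation and outer probability may be used in the conclusion of Theorem~\ref{th:learning}.

\section{Theoretical Analysis}\label{sec:theory}

We first treat a single policy and then a VC class.
Both results assume only that the weights are bounded and that three functions are integrable.
This is Condition~\ref{cond} in Appendix~\ref{app:evaluation}.

\subsection{Consistency of policy evaluation}

We move weights between the two uncertainty sets.
A weight $w\in\cW$ nearly satisfies the empirical constraints, and shrinking each $w(Z_i)$ slightly toward $1$ makes it satisfy them exactly.
This gives $\limsup_n\hat V(\beta)\le V(\beta)$.
Conversely, the expected optimal weight of an observation located at $z$ defines a member of $\cW$.
This gives $\EE\hat V(\beta)\ge V(\beta)$.
The first inequality controls the positive part of the error, and the second bounds the mean of the negative part by that of the positive part.

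\begin{theorem}[Consistency of policy evaluation (informal version)]\label{th:evaluation}
For each policy, $\hat V(\beta)$ has nonnegative bias and converges to $V(\beta)$ in mean.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:evaluation}.
\end{proof}

\subsection{Consistency of policy learning}

Define the pseudometrics $d(\beta,\beta'):=\EE|r_\beta-r_{\beta'}|$ and $\hat d(\beta,\beta'):=\En|r_\beta-r_{\beta'}|$.
When all feasible weights lie in $[0,L]$, each lower bound is an infimum of $L$-Lipschitz functions over a set that does not depend on $\beta$.
Therefore,
\begin{equation}\label{eq:lipschitz}
|V(\beta)-V(\beta')|\le L\,d(\beta,\beta'),\qquad
|\hat V(\beta)-\hat V(\beta')|\le L\,\hat d(\beta,\beta').
\end{equation}
For a VC class, $\hat d$ converges uniformly to $d$, and \eqref{eq:lipschitz} reduces learning to the evaluation of finitely many policies.

\begin{theorem}[Consistency of VC policy learning (informal version)]\label{th:learning}
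Over a VC policy class, $\hat V$ converges uniformly to $V$ in mean.
In particular, if $\hat\beta$ maximizes $\hat V$ and $\beta^*$ maximizes $V$, then $\hat V(\hat\beta)\to V(\beta^*)$ in probability.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:learning}.
\end{proof}

\begin{remark}[Comparison with the theorem of IHK]\label{rem:comparison}
The assumptions of IHK imply Condition~\ref{cond}, so Theorem~\ref{th:learning} contains their theorem.
We verify this in Appendix~\ref{app:comparison}.
\end{remark}

\begin{example}[Box constraints]
Let $f_z$ be $0$ on $[a(t,x),b(t,x)]$ and $\infty$ elsewhere, with $0\le a\le1\le b\le L$.
The marginal sensitivity model with parameter $\Gamma$ is of this form with $L=\Gamma$.
Theorem~\ref{th:learning} applies as soon as $\|\bspsi\|$ and $\sup_\beta|r_\beta|$ are integrable.
The rewards may be discrete and the basis functions linearly dependent, although either can make the dual solution non-unique.
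\end{example}

\section{Conclusion}\label{sec:conclusion}

We proved the consistency of KCMC policy learning by moving weights between the population and empirical uncertainty sets.
Since no multiplier is estimated, no assumption on the multipliers is needed.
As in the theorem of IHK, the weights are bounded and the basis is fixed.
Unbounded weights or a growing basis would require further arguments.

\appendix

\section{Notations}\label{app:notations}

\begin{center}
\begin{tabular}{ll}
\hline
notation & meaning\\
\hline
$r_\beta$, $R$ & importance-weighted reward of $\pi_\beta$, and an envelope of these rewards\\
$w$ & confounding weight ($\tilde w$ in IHK)\\
$\cW$, $\hat\cW$ & population and empirical uncertainty sets\\
$V(\beta)$, $\hat V(\beta)$ & $V^{\mathrm{KCMC}}_{\inf}(\pi_\beta)$ and $\hat V^{\mathrm{KCMC}}_{\inf}(\pi_\beta)$ in IHK\\
$d$, $\hat d$ & population and empirical $L^1$ distances between the $r_\beta$\\
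$\Delta_n$ & $\sup_{\beta,\beta'}|\hat d(\beta,\beta')-d(\beta,\beta')|$\\
\hline
\end{tabular}
\end{center}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof and full version of Theorem~\ref{th:evaluation}}\label{app:evaluation}

\begin{condition}[Bounded weights and integrability]\label{cond}
There are a constant $L\ge1$ and functions $m,R\ge0$ such that
\begin{enumerate}
\item $f_z(u)=\infty$ for all $z$ and all $u\notin[0,L]$;
\item $f_z(u)\ge-m(z)$ and $|r_\beta(z)|\le R(z)$ for all $z$, $u$ and $\beta$;
\item $m(Z)$, $R(Z)$ and $\|\bspsi(T,X)\|$ are integrable.
\end{enumerate}
\end{condition}

Under this condition, $\hat\cW$ is a nonempty compact subset of $[0,L]^n$.
For $w\in\cW$, the variable $f_Z(w(Z))$ is integrable, and so $w(Z)\in[0,L]$ almost surely.
We need one standard fact and one lemma.

\begin{fact}[Measurable minimizers; {\citealp[Corollary 14.34 and Theorem 14.37]{rockafellar1998}}]\label{fact:selection}
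Let $\Omega$ be a complete probability space, and let $F:\Omega\times\RR^n\to(-\infty,\infty]$ be jointly measurable.
If every $F(\omega,\cdot)$ is lower semicontinuous and attains a finite minimum, then a minimizer can be chosen measurably in $\omega$.
\end{fact}

\begin{lemma}[Exact calibration]\label{lem:calibration}
Let $g(Z)$ be an integrable random vector with mean zero.
Almost surely, for all large $n$ there are $\alpha_1,\dots,\alpha_n\in[0,1]$, depending on $n$, such that $\En[\alpha g]=0$ and $\max_i(1-\alpha_i)\to0$.
\end{lemma}

\begin{proof}
Work in the smallest linear subspace that contains $g(Z)$ almost surely; if it is $\{0\}$, take $\alpha_i=1$.
Let $\sigma:=g/\|g\|$, with $\sigma:=0$ where $g=0$.
For $v\neq0$ in this subspace, minimality gives $v^\top\EE[g\sigma^\top]v=\EE[\|g\|(v^\top\sigma)^2]>0$.
By the strong law of large numbers, almost surely $\En[g\sigma^\top]$ is eventually invertible and
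$\lambda_n:=(\En[g\sigma^\top])^{-1}\En[g]\to0$.
Set
\[
\alpha_i:=\frac{1-\sigma(Z_i)^\top\lambda_n}{1+\|\lambda_n\|}.
\]
Then $\En[\alpha g]=0$ by the definition of $\lambda_n$, and $1-2\|\lambda_n\|\le\alpha_i\le1$ because $\|\sigma\|\le1$.
\end{proof}

\begin{fulltheorem}[Consistency of policy evaluation (full version)]
Assume Condition~\ref{cond} and fix $\beta\in\cB$.
Then $\EE\hat V(\beta)\ge V(\beta)$ for every $n$, and $\EE|\hat V(\beta)-V(\beta)|\to0$.
\end{fulltheorem}

\begin{proof}
We omit $\beta$. Note that $|V|\le L\,\EE R$ and $|\hat V|\le L\,\En R$.

\emph{From the sample to the population.}
Let $\hat w\in\hat\cW$ be a measurable minimizer, given by Fact~\ref{fact:selection} for the objective extended by $\infty$ outside $\hat\cW$.
Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data, so that $Z_I$ has the law of $Z$.
Put $\bar w(z):=\EE[\hat w_I\mid Z_I=z]$.
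Jensen's inequality for the conditional law of $\hat w_I$ and the tower property give
\[
\EE[f_Z(\bar w)]\le\EE\,\En[f_Z(\hat w)]\le\gamma,\qquad
\EE[(\bar w-1)\bspsi]=\EE\,\En[(\hat w-1)\bspsi]=0 .
\]
Hence $\bar w\in\cW$, and
\begin{equation}\label{eq:lower}
V\le\EE[\bar wr]=\EE\,\En[\hat wr]=\EE\hat V .
\end{equation}

\emph{From the population to the sample.}
Fix $w\in\cW$ and let $c:=\EE[f_Z(w)]\le\gamma$.
Apply Lemma~\ref{lem:calibration} to $g:=\bigl((w-1)\bspsi,\ f_Z(w)-c\bigr)$, and put $w'_i:=1+\alpha_i(w(Z_i)-1)$.
By convexity, $f_z(1)=0$ and $\gamma\ge0$,
\[
\En[f_Z(w')]\le\En[\alpha f_Z(w)]=c\,\En[\alpha]\le\gamma,\qquad
\En[(w'-1)\bspsi]=\En[\alpha(w-1)\bspsi]=0 .
\]
Hence, almost surely, $w'\in\hat\cW$ for all large $n$, and
\[
\hat V\le\En[w'r]\le\En[wr]+L\max_i(1-\alpha_i)\,\En R\longrightarrow\EE[wr].
\]
Letting $w$ run through a minimizing sequence shows that $(\hat V-V)^+\to0$ almost surely.

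\emph{Combining the two.}
The variables $(\hat V-V)^+\le L\,\En R+|V|$ are uniformly integrable, because $\En R$ converges in $L^1$.
With \eqref{eq:lower}, this yields
\[
\EE|\hat V-V|=2\,\EE(\hat V-V)^+-\EE(\hat V-V)\le2\,\EE(\hat V-V)^+\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof and full version of Theorem~\ref{th:learning}}\label{app:learning}

The VC property is used only through the following classical statement about sets.

\begin{fact}[VC theorem; {\citealp{vapnik1971,sauer1972}}; {\citealp[Chapter II]{pollard1984}}]\label{fact:vc}
A class of sets that shatters no $k+1$ points cuts out at most $(N+1)^k$ subsets of any $N$ points.
If a class $\cC$, measurably indexed as in Section~\ref{sec:setting}, cuts out at most polynomially many subsets of any $N$ points, then $\EE\sup_{C\in\cC}|(\En-\EE)\one_C|\to0$.
\end{fact}

\begin{lemma}[Convergence of distances]\label{lem:distances}
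Assume that the policy class is VC and that $|r_\beta|\le R$ for all $\beta$, with $\EE R<\infty$.
Then $\Delta_n:=\sup_{\beta,\beta'}|\hat d(\beta,\beta')-d(\beta,\beta')|$ satisfies $\EE\Delta_n\to0$, and $(\cB,d)$ is totally bounded.
\end{lemma}

\begin{proof}
Fix $s>0$ and let $A_\beta^s:=\{z:|r_\beta(z)|>s\}$.
A point with $y=0$ lies in none of these sets.
Any other point lies in $A_\beta^s$ exactly when $(t,x,s\,p_{\mathrm{obs}}(t|x)/|y|)$ lies in the subgraph of $\pi_\beta$.\footnote{If subgraphs are defined by $v\le\pi_\beta(t|x)$, replace ``$>s$'' by ``$\ge s$'' throughout.}
Thus the sets $A_\beta^s$ cut out at most $(N+1)^k$ subsets of any $N$ points, and their pairwise symmetric differences cut out at most $(N+1)^{2k}$.
By Fact~\ref{fact:vc},
\[
\delta_n(s):=\EE\sup_{\beta,\beta'}\bigl|(\En-\EE)\one_{A_\beta^s\triangle A_{\beta'}^s}\bigr|\longrightarrow0 .
\]
All these sets lie in $\{R>s\}$, so $\delta_n(s)\le2\,\PP(R>s)$, which is integrable in $s$.
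Since $r_\beta(z)$ and $r_{\beta'}(z)$ never have opposite signs,
$|r_\beta-r_{\beta'}|=\int_0^\infty\one_{A_\beta^s\triangle A_{\beta'}^s}\rd s$.
Fubini's theorem and dominated convergence give $\EE\Delta_n\le\int_0^\infty\delta_n(s)\rd s\to0$.

Given $\varepsilon>0$, we can therefore fix one $n$ and one realization of the sample with $\Delta_n\le\varepsilon/2$ and $\En R<\infty$.
The vectors $(r_\beta(Z_i))_{i\le n}$ form a bounded subset of $\RR^n$, so $\cB$ has a finite $\varepsilon/2$-net for this $\hat d$.
It is an $\varepsilon$-net for $d$.
\end{proof}

\begin{fulltheorem}[Consistency of VC policy learning (full version)]
Assume Condition~\ref{cond} and that the policy class is VC. Then
\[
\EE\sup_{\beta\in\cB}|\hat V(\beta)-V(\beta)|\longrightarrow0 .
\]
Consequently, for $\hat\beta\in\arg\max_\beta\hat V(\beta)$, both $\hat V(\hat\beta)$ and $V(\hat\beta)$ converge in probability to $\sup_\beta V(\beta)$.
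\end{fulltheorem}

\begin{proof}
By Lemma~\ref{lem:distances}, there is a nonrandom $\varepsilon$-net $\beta_1,\dots,\beta_J$ for $d$.
Each $\beta$ has a $\beta_j$ with $d(\beta,\beta_j)\le\varepsilon$, and hence with $\hat d(\beta,\beta_j)\le\varepsilon+\Delta_n$.
By \eqref{eq:lipschitz},
\[
S_n:=\sup_\beta|\hat V(\beta)-V(\beta)|\le\sum_{j=1}^J|\hat V(\beta_j)-V(\beta_j)|+L\Delta_n+2L\varepsilon .
\]
Theorem~\ref{th:evaluation} and Lemma~\ref{lem:distances} give $\limsup_n\EE S_n\le2L\varepsilon$, and $\varepsilon>0$ is arbitrary.
Finally, $|\hat V(\hat\beta)-\sup_\beta V(\beta)|\le S_n$ and $|\hat V(\hat\beta)-V(\hat\beta)|\le S_n$, so Markov's inequality completes the proof.
\end{proof}

\subsection{Details of Remark~\ref{rem:comparison}}\label{app:comparison}

IHK state their assumptions in terms of the conjugate $f_z^*(v):=\sup_u\{uv-f_z(u)\}$ and the dual loss
\[
\ell_{\eta_f,\eta,\beta}(z):=\eta_f\gamma-\eta^\top\bspsi+\eta_f\,f_z^*\!\left(\frac{\eta^\top\bspsi-r_\beta}{\eta_f}\right),
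\qquad \eta_f>0,\ \eta\in\RR^D .
\]
Their Condition~2 has eight items, which include the following requirements:
\begin{itemize}
\item every $\ell_{\eta_f,\eta,\beta}(Z)$ is integrable (item 2);
\item every $f_z^*$ is $L$-Lipschitz on $\RR$, for a common $L$ (item 5);
\item $\|\bspsi\|$ is integrable (part of item 7);
\item $R:=\sup_\beta|r_\beta|$ is integrable (item 8).
\end{itemize}
If $f_z(u)<\infty$, then $u\ge0$ and $uv-f_z(u)\le f_z^*(v)\le f_z^*(0)+Lv$ for all $v>0$.
Letting $v\to\infty$ gives $u\le L$, and the case $u=1$ shows that $L\ge1$.
Next, for any fixed $\beta$ and all $u$,
\[
-f_z(u)\le f_z^*(0)\le|f_z^*(-r_\beta(z))|+LR(z)=:m(z).
\]
This $m$ is integrable, since $f_z^*(-r_\beta(z))=\ell_{1,0,\beta}(z)-\gamma$.
Thus Condition~\ref{cond} holds.
Items 1, 3, 4 and 6, which require continuity of the loss and uniqueness, uniform separation and uniform boundedness of its minimizer, are not used.

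\end{document}
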